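# What Exploration Can and Cannot Do for the Users of a Recommender System

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-user model of Lankireddy, Nair and Manjunath, in which a softmax linear bandit learns from users whose preferences drift towards what they are shown. One expects the interaction to settle, and strong exploration to produce consensus. We show that both expectations depend on the convex cone generated by the item attributes.

Under strong exploration, in any population, all but a small fraction of the recommendations are drawn nearly uniformly from a face of this cone. For a generic catalog, every positive distribution of users over the faces occurs at a stable equilibrium. Hence, for almost every catalog of dimension at least two, exploration guarantees consensus if and only if the items surround the origin.

When they do not, as with nonnegative attributes, filter bubbles persist however much the algorithm explores, and the interaction need not settle. In fact, any smooth flow on a compact manifold is reproduced, to any accuracy, by the preferences of a group of users in a suitable population. Two items suffice. The stochastic system is drawn into this motion with positive probability from any initial preferences.

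# Chapter 1. Introduction

## 1.1 Background and Motivation

A recommender system (RS) learns from the same people whose tastes it changes. A common remedy for the resulting filter bubbles is exploration: more random recommendations should expose everyone to the whole catalog.

Lankireddy, Nair and Manjunath [1] gave a model in which this reasoning can be tested. The RS fits a linear reward model by least squares and recommends by a softmax rule with parameter $a$, where small $a$ means strong exploration. For one user, they show that the equilibrium is unique when $a$ is small. For many users sharing one linear model, they propose appending a constant to the user attributes. They observe that the trajectories converge and that small $a$ makes the preferences identical.

## 1.2 Research objectives

An RS knows its catalog but does not choose its users. We therefore ask what a given level of exploration guarantees for *every* population. We prove the following.

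- In every population, all but a fraction $O(a^2)$ of the rounds are served nearly uniformly from a face of the cone generated by the items (Theorem 3.1).
- If the origin is interior to the convex hull of the items, then an explicit level of exploration gives almost sure consensus in every population with an appended constant (Theorem 3.2).
- If the origin is outside the hull of a generic catalog, then every face can trap users, however small $a$ is (Theorem 3.4).
- In that case the preferences of a group of users can follow any prescribed smooth flow. The same holds for unit-norm items that surround the origin, once $a$ is large (Theorem 4.3).

## 1.3 Literature Review

**Interactions between RS and users.** Jiang et al. [2] and Rossi et al. [3] relate the narrowing or polarization of a user's interests to the randomness of the recommendations. Curmei et al. [4] study the mere-exposure rule used here. Lin et al. [5] prove polarization when creators also adapt. Shashidhar et al. [6] analyze users with fixed preferences and adaptive arrival rates. The model and its limiting ODE are due to [1], which is the closest work. None of the theorems of [1] is used below.

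**Learning from self-selected data.** Wrong beliefs that survive because they are not tested are a classical theme; see Esponda and Pouzo [7]. For logit choice with sample averages, Bravo [8] proves convergence in games when the logit parameter is small. Jehiel and Satpathy [9] find multiple equilibria and cycles at large logit parameter when alternatives are pooled into categories. Sample averages stay within the range of the payoffs, whereas a linear model extrapolates. This is why our phenomena survive at arbitrarily small $a$.

**Realizing arbitrary dynamics.** Such results go back to Smale [10]. Andrade et al. [11] obtain finite-horizon approximations by replicator dynamics, choosing the payoff matrix freely. Realizing a vector field on a slow manifold of a recurrent network, our first step in Theorem 4.3, is a known idea; see Funahashi and Nakamura [12] and Vakulenko [13]. Here the catalog, the algorithm and the behavior of the users are all fixed, and the network must be built from user attributes alone.

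## 1.4 Outline

- Chapter 2 describes the model and connects it to its ODE.
- Chapter 3 characterizes the outcomes of strong exploration.
- Chapter 4 constructs populations with prescribed dynamics.
- Chapter 5 discusses limitations and open questions.

# Chapter 2. Model of Interaction

This chapter recalls the model of [1] and proves the two facts that transfer results from the ODE to the stochastic system.

## 2.1 Model Description

The *catalog* $W$ consists of items $w_1,\dots,w_K$ spanning $\mathbb R^d$. Put $r=\max_k|w_k|$ and fix $a>0$. For $y,\psi\in\mathbb R^d$, define

$$\pi_k(y)=\frac{e^{a\,w_k\cdot y}}{\sum_j e^{a\,w_j\cdot y}},\qquad m(y)=\sum_k\pi_k(y)w_k,\qquad \Sigma(y)=\sum_k\pi_k(y)w_kw_k^\top,$$

$$h(y,\psi)=\Sigma(y)(\psi-y),\qquad g(y)=h(y,m(y)).$$

The derivative $Dm(y)$ is $a$ times the covariance of the items under $\pi(y)$. Thus $0\preceq Dm\preceq ar^2I$.

A *population* consists of $N$ users with attributes $v_n$ spanning $\mathbb R^p$ and arrival probabilities $\lambda_n>0$. It has an *intercept* if the first coordinate of every $v_n$ is 1.

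At time $t$, a user $U_t$ is drawn independently from $\lambda$. The RS holds a $d\times p$ matrix $\Theta_t$ and draws an item $A_t$ from $\pi(\Theta_tv_{U_t})$. It observes the reward $R_t=w_{A_t}\cdot\psi_{U_t,t}+\epsilon_t$. The noises $\epsilon_t$ are i.i.d. with mean zero and finite variance, and each is independent of everything drawn before it. The updates are

$$\Theta_{t+1}=\arg\min_\Theta\ \zeta\sum_{n,k}(w_k^\top\Theta v_n)^2+\sum_{s\le t}(R_s-w_{A_s}^\top\Theta v_{U_s})^2,$$

$$\psi_{n,t+1}=\psi_{n,t}+\beta_t[U_t=n]\,(w_{A_t}-\psi_{n,t}).$$

Here $\Theta_1=0$, $\zeta>0$, $\beta_t\in(0,1]$ and $(t+1)\beta_t\to\rho>0$. The initial preferences $\psi_{n,1}$ are arbitrary.

## 2.2 Obtaining the Asymptotic ODE

Let $q_{nk,t}=t^{-1}\big(\zeta+\#\{s<t:U_s=n,\ A_s=k\}\big)$. For $q>0$, the operator

$$S(q)\Theta=\sum_{n,k}q_{nk}\,w_kw_k^\top\Theta\,v_nv_n^\top$$

is positive definite. Writing $y_n=\Theta v_n$, the asymptotic ODE is

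$$\begin{aligned}S(q)\dot\Theta&=H(\Theta,\psi):=\sum_n\lambda_n h(y_n,\psi_n)v_n^\top,\\ \dot q_{nk}&=\lambda_n\pi_k(y_n)-q_{nk},\\ \dot\psi_n&=\rho\lambda_n\big(m(y_n)-\psi_n\big).\end{aligned}\tag{2.1}$$

Round $t$ corresponds to the time $\tau_t=\sum_{s\le t}1/s$. An *attractor* is a nonempty compact invariant set that attracts a neighborhood of itself uniformly.

**Lemma 2.1.** Let $Z_t=(\Theta_t,q_t,\psi_t)$.

1. Almost surely, $Z_t$ stays in a compact subset of $\{q>0\}$. It tracks solutions of (2.1) with vanishing error over $\tau$-intervals of any fixed length, and its limit set is compact and invariant.
2. For every attractor $\mathcal A$ of (2.1) and all initial preferences, $\operatorname{dist}(Z_t,\mathcal A)\to0$ with positive probability.

*Proof.* **Part 1.** The preferences are bounded. The matrix $\Theta_t$ is the least squares fit, with weights $q_{nk,t}$, of the numbers

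$$\frac1{t\,q_{nk,t}}\sum_{s<t}R_s[U_s=n,\ A_s=k].$$

These are almost surely bounded, by the strong law applied to the noises observed at each pair $(n,k)$. A weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems [14]. Hence $\Theta_t$ is bounded, whatever the weights. The recommendation probabilities are then bounded below along the path, and the martingale strong law gives $\liminf_t q_{nk,t}>0$.

Now replace $\Theta_t$ by the coordinate $G_t=S(q_t)\Theta_t=t^{-1}\sum_{s<t}R_sw_{A_s}v_{U_s}^\top$. In these coordinates,

$$Z_{t+1}=Z_t+\tfrac1{t+1}\big(f(Z_t)+M_{t+1}+o(1)\big).$$

The martingale differences $M_{t+1}$ have uniformly bounded conditional variance, and the $o(1)$ is uniform. The field $f$ is (2.1), with the first equation written as $\dot G=\sum_n\lambda_n\Sigma(y_n)\psi_nv_n^\top-G$. The remaining claims are the standard conclusions for such a recursion with precompact iterates [15, Propositions 4.1 and 4.2, Theorem 5.7].

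**Part 2.** Take a solution $Z(\tau)$ in $\mathcal A$. Consider the auxiliary law under which $A_t$ is drawn from $\pi(\Theta(\tau_t)v_{U_t})$, using this solution in place of $\Theta_t$. Under that law, each component of $Z_t-Z(\tau_t)$ satisfies a recursion

$$\delta_{t+1}=\delta_t+\tfrac1{t+1}\big(-c\,\delta_t+M_{t+1}+o(1)\big),\qquad c>0,$$

and so tends to zero almost surely. This applies first to $q$ and $\psi$, and then to $G$. The two laws are equivalent over any finite horizon, because all softmax probabilities are positive. Therefore, under the true law, $\Pr(Z_t\in O)>0$ for every neighborhood $O$ of $\mathcal A$ and all large $t$.

By uniform attraction and Gronwall's inequality, there are $O$ and $\eta>0$ with the following property (compare [15, Theorem 7.3]). If $t$ is large, $Z_t\in O$, and all sums $\sum_{s=t}^{t'}M_{s+1}/(s+1)$ have norm at most $\eta$, then the path stays in a compact subset of the basin of $\mathcal A$. By Doob's inequality, the condition on the sums has conditional probability $1-O(1/t)$. On this event the limit set is a compact invariant subset of the basin, so it lies in $\mathcal A$. ∎

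# Chapter 3. Long Term Preferences under Strong Exploration

This chapter first restricts what users can be shown when $a$ is small, and then proves that the restriction is exact.

A nonempty set $F\subseteq[K]$ is a *face* if there is a vector $\nu$, called a *normal* of $F$, with

$$\nu\cdot w_k=0\quad(k\in F),\qquad \nu\cdot w_k<0\quad(k\notin F).$$

These are the sets of items lying on the faces of the cone generated by $W$. The whole catalog is a face, with normal 0.

We call $W$ *surrounding* if the origin is interior to its convex hull. Then $[K]$ is the only face. We call $W$ *one-sided* if the origin is outside its convex hull. Almost every catalog is of one of these two kinds.

## 3.1 Recommendations concentrate on faces

We use the usual Lyapunov function for least squares with forgetting [16]. Fix any matrix $\Theta^*$ and put

$$x_n=y_n-\Theta^*v_n,\qquad \phi_n=\psi_n-\Theta^*v_n,\qquad E=\langle\Theta-\Theta^*,S(q)(\Theta-\Theta^*)\rangle.$$

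Differentiating along (2.1) gives

$$\dot E+E=\sum_n\lambda_n\big(2x_n^\top\Sigma(y_n)\phi_n-x_n^\top\Sigma(y_n)x_n\big)\le\sum_n\lambda_n\big(2r^2|\phi_n|^2-\tfrac12x_n^\top\Sigma(y_n)x_n\big).\tag{3.1}$$

**Theorem 3.1.** Fix $W$ and $\varepsilon>0$. Call round $t$ *exceptional* if $\pi(\Theta_tv_{U_t})$ is at $\ell^1$-distance more than $\varepsilon$ from the uniform distribution on every face. There is a constant $C(W,\varepsilon)$ such that, for all $a$, all $\rho$ and every population, the exceptional rounds almost surely have upper density at most $C(W,\varepsilon)\,a^2$.

*Proof.* We first claim that, for some $c=c(W,\varepsilon)>0$, the inequality $a^2y^\top\Sigma(y)y<c$ puts $\pi(y)$ within $\varepsilon$ of the uniform distribution on a face.

In terms of $u=ay$, the claim does not involve $a$. Consider a sequence of vectors $u$ along which $\sum_k\pi_k\,(w_k\cdot u)^2\to0$. The most likely item has probability at least $1/K$, so $\max_kw_k\cdot u\to0$. Hence eventually $\pi_k\ge e^{w_k\cdot u}/(2K)$. Along a subsequence, each $w_k\cdot u$ therefore tends to $0$ or to $-\infty$.

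Let $F$ be the set of indices of the first kind. Then $\pi$ tends to the uniform distribution on $F$. The projection of $u$ onto the span of these items tends to zero, so the orthogonal component of $u$ is eventually a normal of $F$. This proves the claim.

Let $\ell_t$ be $1/t$ times the sum of $y^\top\Sigma(y)y$ over the values $y=\Theta_sv_{U_s}$ with $s<t$. Lemma 2.1(1) extends to this additional coordinate, whose equation is $\dot\ell=\sum_n\lambda_ny_n^\top\Sigma(y_n)y_n-\ell$. On a compact invariant set, $\psi_n$ is an average of past values of $m$, so $|\psi_n|\le r$. Then (3.1) with $\Theta^*=0$ gives

$$\tfrac{d}{d\tau}(E+\ell/2)\le2r^4-(E+\ell/2).$$

Solutions in that set are bounded for all negative times, so $\ell\le4r^4$ there. Thus $\limsup_t\ell_t\le4r^4$. Each exceptional round contributes at least $c/a^2$ to the sum, and the theorem holds with $C=4r^4/c$. ∎

The same bound applies at any equilibrium, where $\psi_n=m(y_n)$. Apart from users of total arrival probability $Ca^2$, every equilibrium preference is within $r\varepsilon$ of the centroid of a face.

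## 3.2 A sufficient condition for consensus

For a surrounding catalog, the following number is positive:

$$\sigma^2=\min_{|u|=1}\frac1K\sum_k\max(w_k\cdot u,0)^2.$$

**Theorem 3.2.** Let $W$ be surrounding and $a\le\sigma/(3r^3)$. Then $m$ has a unique fixed point $y^*$. For every $\rho$ and every population with an intercept, almost surely $\psi_{n,t}\to y^*$ and $\Theta_tv_n\to y^*$ for all $n$.

*Proof.* The map $m$ has Lipschitz constant at most $ar^2\le\sigma/(3r)\le1/3$. It therefore has a unique fixed point, and $\pi_k(y^*)\ge e^{-2/3}/K\ge1/(2K)$.

The distribution $\pi(y^*+x)$ is $\pi(y^*)$ reweighted by an increasing function of $w_k\cdot x$. Such a reweighting cannot lower the mean of a nondecreasing function of $w_k\cdot x$. Hence, for all $x$,

$$x^\top\Sigma(y^*+x)x\ \ge\ \sum_k\pi_k(y^*)\max(w_k\cdot x,0)^2\ \ge\ \tfrac12\sigma^2|x|^2.\tag{3.2}$$

The intercept lets us choose $\Theta^*$ with $\Theta^*v_n=y^*$ for every $n$. Then

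$$\tfrac d{d\tau}|\phi_n|^2\le\rho\lambda_n\big(|m(y_n)-y^*|^2-|\phi_n|^2\big)\le\rho\lambda_n\Big(\frac{\sigma^2}{9r^2}|x_n|^2-|\phi_n|^2\Big).$$

Put $V=E+\frac{9r^2}{4\rho}\sum_n|\phi_n|^2$. By (3.1) and (3.2),

$$\dot V\le-E-\frac{r^2}4\sum_n\lambda_n|\phi_n|^2\le-cV$$

for some $c>0$. Thus $V=0$ on every compact invariant set, and Lemma 2.1(1) applies. ∎

## 3.3 Filter bubbles at every level of exploration

For a face $F$, let $\pi^F$, $m_F$ and $\Sigma_F$ be defined using only the items of $F$. Call $(W,a)$ *regular* if the following hold.

- **(R1)** No two items are parallel and no three are collinear.
- **(R2)** For each face $F$, the map $m_F$ has a fixed point $y_F$ with $Dm_F(y_F)\prec I$.
- **(R3)** The point $y^*=y_{[K]}$ satisfies $w_k\cdot y^*\ne|w_k|^2$ for all $k$.

Condition (R2) holds whenever $ar^2<1$. Conditions (R1) and (R3) are automatic for a one-sided catalog of distinct unit vectors with $d\ge2$.

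**Lemma 3.3.** Let $d\ge2$. For each $a$, almost every $W$ is regular. Also, almost every $W$ is regular for all sufficiently small $a$.

*Proof.* Condition (R1) holds almost everywhere. As $a\to0$, the point $y^*$ tends to the centroid of $W$, which satisfies the inequalities in (R3) for almost every $W$. This proves the second statement.

For the first, translate all items by $c$. This leaves the softmax unchanged, so the new fixed points for a subset $F$ solve $y-m_F(y)=c$. By Sard's theorem, for almost every $c$ they all have $I-Dm_F$ invertible. A maximizer of $\frac1a\log\sum_{k\in F}e^{a(w_k+c)\cdot y}-\frac12|y|^2$ is such a fixed point and has $Dm_F\preceq I$. This gives (R2).

Condition (R3) can fail only if $c=y-m(y)$ at a zero of $(w_k+y-m(y))\cdot(m(y)-w_k)$. This analytic function tends to infinity along the ray through $w_j-w_k$, for $j\ne k$. Its zero set is therefore null, and so is the set of such $c$. Fubini's theorem completes the proof. ∎

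**Theorem 3.4.** Let $d\ge2$, let $W$ be one-sided, and let $(W,a)$ be regular. Let $(\omega_F)$ be a positive probability vector on the faces, and let $\varepsilon,\rho>0$. There are a population with an intercept, an assignment of users to faces $n\mapsto F(n)$, and a linearly stable equilibrium of (2.1) such that:

1. the users assigned to $F$ have total arrival probability $\omega_F$;
2. at the equilibrium, $|\psi_n-y_{F(n)}|<\varepsilon$, and user $n$ is shown an item outside $F(n)$ with probability less than $\varepsilon$.

From any initial preferences, the stochastic system converges to this equilibrium with positive probability.

*Proof.* **The population.** The cone generated by $W$ is pointed and spans $\mathbb R^d$, so it has $d$ independent extreme rays. By (R1), we may number the items so that $w_1,\dots,w_d$ are independent and $\{1\},\dots,\{d\}$ are faces. The normals of $\{i\}$ form a relatively open subset of $w_i^\perp$. Choose $d$ affinely independent ones, $\nu_{i1},\dots,\nu_{id}$.

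Let $L$ be large. Each user will have a *position* $\hat y_n=y_{F(n)}+L\nu_n$, where $\nu_n$ is a normal of $F(n)$. The *core* consists of $d^2+1$ users with attributes $(1,\hat y_n)$:

- one user at $y^*$, assigned to $[K]$;
- for $i,j\le d$, one user at $w_i+L\nu_{ij}$, assigned to $\{i\}$.

For each remaining face $F$, choose a normal $\nu_F$ and a set $I_F\subseteq[d]$ such that $(w_i)_{i\in I_F}$ is a basis of a complement of the span of $F$. Add a user at $y_F+L\nu_F$, assigned to $F$. For each $i\in I_F$, add a user at $w_i+L\nu_{i1}$, assigned to $\{i\}$. The attributes of these users also begin with $(1,\hat y_n)$. Append a new attribute coordinate, equal to 1 for these users and 0 for all others.

Split $\omega_F$ equally among the users assigned to $F$. The matrix $\Theta^*=[\,0\ \ I\ \ 0\,]$ satisfies $\Theta^*v_n=\hat y_n$.

**Coordinates.** Let $\Pi_n$ be the orthogonal projection onto the span of $F(n)$, and put $x_n(\Theta)=\Pi_n\Theta v_n$. These are $dp$ linear coordinates in total, and $x_n(\Theta^*)=y_{F(n)}$. We claim that

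$$|\Delta v_n|\le CL\,|x(\Delta)|\quad\text{for all matrices }\Delta\text{ and all }n,\tag{3.3}$$

with $C$ independent of $L\ge1$. In particular, $x$ is a linear isomorphism.

Let $T$ be the affine map given by the first $d+1$ columns of $\Delta$. The affine function $w_i\cdot T$ is $O(|x|)$ at the $d$ points $w_i+L\nu_{ij}$. Its gradient along $w_i^\perp$ is therefore $O(|x|/L)$, and its value at $w_i$ is $O(|x|)$. Its value at $y^*$ is also $O(|x|)$, and $y^*-w_i\notin w_i^\perp$ by (R3). Hence

$$\|T\|\le C|x|.\tag{3.4}$$

Let $\vartheta_F$ be the column of $\Delta$ belonging to a remaining face $F$. By (3.4), its projection onto the span of $F$ and its inner products with $w_i$, $i\in I_F$, are $O(L|x|)$. These determine $\vartheta_F$, and (3.3) follows.

**The limit $L\to\infty$.** By (3.3), there is a ball around $x(\Theta^*)$, of radius independent of $L$, on which

$$(w_k-w_j)\cdot\Theta v_n\le-cL\qquad(j\in F(n),\ k\notin F(n))$$

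for some $c>0$ and all large $L$. On this ball, $\pi(\Theta v_n)-\pi^{F(n)}(x_n)$ and each of its derivatives are exponentially small in $L$. All other factors grow at most polynomially.

Regard $H$ as a linear form and $S$ as a quadratic form in $\Delta$. In the coordinates $x$, with $F=F(n)$, we obtain convergence with all derivatives:

$$H\to\big(\lambda_n\Sigma_F(x_n)(\psi_n-x_n)\big)_n,\qquad m(\Theta v_n)\to m_F(x_n).\tag{3.5}$$

Thus the users decouple. By (R2), the limiting equilibrium equations have the nondegenerate solution $x_n=\psi_n=y_F$. The implicit function theorem gives equilibria converging to it, and these satisfy item 2.

**Stability.** At an equilibrium $H=0$, so variations of $q$ do not enter the linearized equations for $(\Theta,\psi)$. They only contribute the eigenvalue $-1$. At our equilibria, $S(q)$ converges to the block diagonal form with blocks $\lambda_n\Sigma_F(y_F)$. The remaining linearization therefore converges to

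$$\dot x_n=\Pi_n\psi_n-x_n,\qquad \dot\psi_n=\rho\lambda_n\big(Dm_F(y_F)x_n-\psi_n\big).$$

Along an eigenvector of $Dm_F(y_F)$ in the span of $F$, with eigenvalue $s<1$, this is a planar system with trace $-1-\rho\lambda_n$ and determinant $\rho\lambda_n(1-s)>0$. The components of $\psi_n$ orthogonal to that span decay. So the equilibrium is linearly stable for large $L$, and Lemma 2.1(2) gives the last statement. ∎

**Five users and two items suffice for polarization.** Take $w_1=(1,0)$, $w_2=(0,1)$ and any $a<2$. The core has attributes

$$(1,\tfrac12,\tfrac12),\quad(1,1,-L),\quad(1,1,-2L),\quad(1,-L,1),\quad(1,-2L,1).$$

The first three users give item 1 mean rewards close to $\frac12$, $1$ and $1$. The linear fit extrapolates these to about $-L$ and $-2L$ for the last two users. When $L$ is large, those users are shown item 1 too rarely to correct the fit. Item 2 behaves symmetrically.

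**The order of the quantifiers matters.** Fix a population with an intercept and its initial preferences. The proof of Lemma 2.1 bounds $\Theta$ on the limit set independently of $a$. So $\Sigma(y_n)\succeq WW^\top/(2K)$ there when $a$ is small, and the proof of Theorem 3.2 gives consensus for any catalog. Theorem 3.4 shows that, for generic one-sided catalogs, the required $a$ cannot be chosen from the catalog and the number of users.

## 3.4 Summary

As exploration increases, the preferences that a substantial share of users can hold at equilibrium approach the centroids of the faces. For generic catalogs all of these occur. Consensus is forced precisely when there is only one face.

# Chapter 4. Arbitrary Dynamics of User Preferences

We now show that the interaction need not settle. Section 4.1 collects perturbation results, Section 4.2 extracts three properties of the catalog, and Section 4.3 builds the population.

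## 4.1 Persistence of attracting manifolds

Let $\mathcal M$ be a compact manifold without boundary. Consider a $C^2$ embedding $\iota$ of $\mathcal M$ whose image is invariant under a flow $\Phi$. Let $\mu\ge0$ be the exponential growth rate of $\sup\|D\Phi_{-\tau}\|$ on the tangent bundle of the image.

We call $\iota$ an *attracting copy* if $D\Phi_\tau$ contracts the normal (quotient) bundle uniformly at an exponential rate greater than $2\mu$. Its image is then an attractor. The *induced field* is the vector field pulled back to $\mathcal M$. The rate $\mu$ is at most a constant times its $C^1$ norm.

We use three facts.

**(P1)** If $\iota$ is an attracting copy for $Y$, and $Y_j\to Y$ in $C^2$ near its image, then $Y_j$ has attracting copies $\iota_j\to\iota$ in $C^2$ for large $j$. The induced fields converge in $C^1$. This is the persistence theorem for normally hyperbolic manifolds [17], [18, Theorem 4.1].

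**(P2)** Consider a smooth system $\dot z=\delta f(z,u,\delta)$, $\dot u=k(z,u,\delta)$. Suppose that $k(z,u_0(z),0)=0$ and that the eigenvalues of $\partial_uk$ there have negative real parts. If $\dot z=f(z,u_0(z),0)$ has an attracting copy $\iota$, then for small $\delta>0$ the system has attracting copies converging in $C^2$ to $(\iota,u_0\circ\iota)$. Their induced fields, divided by $\delta$, converge in $C^1$.

To see this, apply (P1) on Fenichel's slow manifold [19]. Contraction towards that manifold has rate of order 1, while the rates along it are $O(\delta)$.

**(P3)** Suppose that $\dot u=k(u)$ has an equilibrium $u_*$ whose eigenvalues have real parts below $-2\mu$, and that $\dot z=f(z,u_*)$ has an attracting copy $\iota$ with rate $\mu$. Then $(\iota,u_*)$ is an attracting copy for $\dot z=f(z,u)$, $\dot u=k(u)$. This holds because the linearized flow is block triangular.

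We also need *constrained systems*

$$0=H(x,z),\qquad\dot z=f(x,z).$$

We call $H$ the *force* on $x$, and transform it as a linear form under changes of coordinates. A *branch* is a smooth solution $x(z)$ on an open set, along which the symmetric part of $\partial_xH$ is negative definite. Attracting copies and equilibria of a constrained system are those of $\dot z=f(x(z),z)$ for some branch. By the implicit function theorem, (P1) applies to perturbations of $H$ and $f$.

**Lemma 4.1.** Suppose that the constrained system $0=H^0(x^0,z^0)$, $\dot z^0=f^0(x^0,z^0)$ has an equilibrium $(x^0_*,z^0_*)$ whose eigenvalues have real parts below $-2\mu$. Suppose that $0=H(x,x^0_*,z)$, $\dot z=f(x,x^0_*,z)$ has an attracting copy $\iota$ with rate $\mu$. Then, for any smooth $H'$ and large $\Lambda$, the system

$$0=H(x,x^0,z),\qquad 0=\Lambda H^0(x^0,z^0)+H'(x,x^0,z),\qquad \dot z=f,\qquad\dot z^0=f^0$$

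has an attracting copy. It converges to $(\iota,z^0_*)$ as $\Lambda\to\infty$, in the sense of (P1).

*Proof.* Divide the second constraint by $\Lambda$. At $1/\Lambda=0$, use (P3). The implicit function theorem and (P1) then handle large $\Lambda$. The Jacobian of the undivided constraints has diagonal blocks $\partial_xH$ and $\Lambda\partial_{x^0}H^0+O(1)$, and bounded off-diagonal blocks. Its symmetric part is therefore negative definite for large $\Lambda$. ∎

## 4.2 Three properties of the catalog

In a large population each user arrives rarely, so the RS is fast compared with the users. This suggests the *slow system*

$$0=\sum_n\lambda_nh(\Theta v_n,\psi_n)v_n^\top,\qquad\dot\psi_n=m(\Theta v_n)-\psi_n.\tag{4.1}$$

Its weights $\lambda_n\ge0$ need not sum to 1. For the rest of the chapter, $d\ge2$ and one of the following holds.

- **(A)** $W$ is one-sided and $(W,a)$ is regular.
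- **(B)** $W$ is a surrounding catalog of distinct unit vectors, and $a$ is sufficiently large, depending on $W$.

**Lemma 4.2.** The items can be numbered so that $w_1,\dots,w_d$ are linearly independent vertices of the convex hull and the following hold. Let $e_1,\dots,e_d$ be the dual basis, and put

$$g_{ij}(b)=e_i^\top Dg(b)e_j,\qquad B(b)=e_1^\top\Sigma(b)Dm(b)e_1.$$

1. There is $b^+$ with $g_{11}(b^+)>0$ and $B(b^+)>0$.
2. There are $b',b''$ with $g_{12}(b')g_{21}(b'')\ne g_{12}(b'')g_{21}(b')$.
3. There is a population with an intercept and $p=d+1$, called the *anchor*, whose slow system has a linearly stable equilibrium $\Theta^0_*$ such that $y\mapsto\Theta^0_*(1,y)$ maps onto $\mathbb R^d$.

*Proof.* We first find a vector $\nu$ and two items with

$$\nu\cdot w_1=\nu\cdot w_2=c\ne0,\qquad \nu\cdot w_k<c\quad(k>2).\tag{4.2}$$

In case (A), take normals of two different singleton faces. Perturb them so that their inner products with all items are negative. By (R1), three items tie only on subspaces of codimension two, and a generic perturbation makes the joining segment avoid these. The maximizing item changes along the segment, and at such a point (4.2) holds with $c<0$.

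In case (B), take the two items with the largest inner product and put $\nu=(w_1+w_2)/2$. Since $K\ge3$, they are not antipodal. Hence $c=(1+w_1\cdot w_2)/2>0$, and $\nu\cdot w_k\le w_1\cdot w_2<c$ for $k>2$.

By (4.2), $w_1$ and $w_2$ are independent vertices. Complete them to a basis of vertices. Put $\kappa_i=|w_i|^2-w_1\cdot w_2$. Since $\kappa_1+\kappa_2=|w_1-w_2|^2$, we may assume $\kappa_1>0$.

Suppose for a moment that only these two items are present. Put $u_i=w_i\cdot b$ and $\chi_i=w_1\cdot w_2+2\pi_i\kappa_i-u_i$. Then $e_i\cdot g=\pi_i(w_1\cdot w_2+\pi_i\kappa_i-u_i)$, and differentiation gives

$$g_{11}=a\pi_1\pi_2\chi_1-\pi_1,\quad g_{12}=-a\pi_1\pi_2\chi_1,\quad g_{21}=-a\pi_1\pi_2\chi_2,\quad B=a\pi_1^2\pi_2\kappa_1.\tag{4.3}$$

For the full catalog, (4.3) holds at $b=L\nu+O(1)$ with errors exponentially small in $L$. It holds at $b=\nu$ with errors exponentially small in $a$.

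**Part 1.** In case (A), take $b^+=L\nu$ with $L$ large, so that $\chi_1$ is large and positive. In case (B), take $b^+=\nu$. There (4.3) gives $B=a\kappa_1/8$ and $g_{11}=a\kappa_1/8-\frac12$.

**Part 2.** Take $b'=L\nu+s(e_1-e_2)$ and $b''=L\nu-s(e_1-e_2)$. The two-item probabilities do not depend on $L$. The expression $\chi_1(b')\chi_2(b'')-\chi_1(b'')\chi_2(b')$ is affine in $L$, with slope $c(4s+O(1))$. Fix $s$ so that the slope is nonzero, and take $L$ large.

**Part 3.** In case (A), use the core from the proof of Theorem 3.4. By (3.5), its slow system converges to one with the branch $x_n=\Pi_n\psi_n$ and the equations $\dot\psi_n=m_F(\psi_n)-\psi_n$. These are linearly stable at $y_F$. By (3.4), the nearby equilibrium satisfies $\Theta^0_*\to[\,0\ \ I\,]$.

In case (B), $m$ converges in $C^1$ to the constant $w_k$ near each $w_k$ as $a\to\infty$. It therefore has $d+1$ affinely independent fixed points $\bar y_n$ with $Dm(\bar y_n)\prec I$. Take $v_n=(1,\bar y_n)$. In the coordinates $x_n=\Theta v_n$, the slow system decouples into $x_n=\psi_n$ and $\dot\psi_n=m(\psi_n)-\psi_n$. We may take $\Theta^0_*=[\,0\ \ I\,]$. ∎

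## 4.3 Realizing a prescribed flow

Call $e_1\cdot\psi_n$ the *opinion* of user $n$. It is the coefficient of $w_1$ when her preference is written in the basis $w_1,\dots,w_d$.

**Theorem 4.3.** Assume (A) or (B). Let $\mathcal M\subset(0,1)^J$ be a compact smooth manifold without boundary, let $X$ be a smooth vector field on it, and let $\varepsilon,\rho>0$. There is a population with an intercept and equal arrival probabilities for which (2.1) has an attracting copy $\iota$ of $\mathcal M$ such that:

1. the opinions of users $1,\dots,J$ at the state $\iota(x)$ agree with the coordinates of $x$ up to $\varepsilon$ in $C^1$;
2. the induced field is $\gamma\tilde X$, where $\gamma>0$ is a constant and $\|\tilde X-X\|_{C^1}<\varepsilon$.

From any initial preferences, the stochastic system converges to $\iota(\mathcal M)$ with positive probability.

*Proof.* We pass through finitely many systems. Each parameter is chosen after all earlier ones are fixed. The change in the embedding and in the rescaled induced field can therefore be made as small as we wish at every step.

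**Step 1: a network.** The function $o(s)=e_1\cdot m(se_1)$ has positive derivative. Its range contains $(0,1)$, because $e_1\cdot w_1=1$ and $e_1\cdot w_2=0$. Transport $\mathcal M$ and $X$ to $\mathbb R^J$ by applying $o^{-1}$ to each coordinate. Extend the field smoothly and add a strong contraction towards the manifold, which makes it an attracting copy.

Let $\varphi(s)=e_1\cdot g(b^++se_1)$. This function grows at most linearly. It is bounded above for $s\ge0$, because $\Sigma\succeq0$, and $\varphi'(0)=g_{11}(b^+)>0$. Hence it is not a polynomial.

For a smooth nonpolynomial $\varphi$, the maps $x\mapsto C_1\varphi(c+C_2x)$, with $\varphi$ applied coordinatewise, are $C^2$-dense on compact sets [20, Theorem 4.1]. By (P1), some field of this form has an attracting copy. Now consider

$$\dot x=C_1u,\qquad\dot s=C_2C_1u-u+\omega\,\varphi(c+s),\qquad u=s-C_2x.$$

With $u=\omega\tilde u$, this becomes $\dot x=\omega C_1\tilde u$ and $\dot{\tilde u}=-\tilde u+\varphi(c+C_2x+\omega\tilde u)$. By (P2) it has an attracting copy for small $\omega>0$. Writing $\xi=(x,s)$, it has the form

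$$\dot\xi=\mathcal L\xi+\omega\,\big(0,\varphi(c+s)\big)\tag{4.4}$$

for some matrix $\mathcal L$.

**Step 2: building blocks.** We introduce idealized users acting on a matrix $\Gamma$ with $d$ rows. Each has an attribute $v$ and a weight $\lambda\ge0$. The constraint is that their forces sum to zero.

- An *offset user* with offset $b$ has state equation $\dot\psi=m(b+\Gamma v)-\psi$ and force $\lambda h(b+\Gamma v,\psi)v^\top$.
- An *element* with matrices $(P,Q,Q')$ has two states $z^\pm\in\mathbb R^d$ satisfying $\dot z^\pm=Q'\Gamma v-z^\pm$. Its force is $\lambda\big(P\Gamma v+\frac12Q(z^++z^-)\big)v^\top$.

An element *of type $b$* has

$$(P,Q,Q')=\big(\partial_yh(b,m(b)),\ \Sigma(b),\ Dm(b)\big),$$

so that $P+QQ'=Dg(b)$. An *$i$-spring*, for $i\le d$, is the element with $(P,Q,Q')=(-w_iw_i^\top,\,w_iw_i^\top,\,0)$. A block is *at rest* if its state equations are in equilibrium for the given $\Gamma$.

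Use the entries of $w_i^\top\Gamma$, $i\le d$, as coordinates on $\Gamma$. The corresponding components of a force are obtained by multiplying it on the left by $e_i^\top$. Until Step 5 we restrict $\Gamma$ to the form $[\,e_1\xi^\top\ \ e_2\eta^\top\,]$ and keep only the forces on $\xi$ and $\eta$. We split attributes accordingly as $v=(\alpha,\alpha')$. Coordinate vectors are written $\mathbf 1_i$.

**Step 3: producing the right side of (4.4) as a force.** For each $s_i$, take an offset user with offset $b^++c_ie_1$, weight $\omega$, and the coordinate vector of $s_i$ as attribute. At rest these users give the nonlinear term of (4.4).

For each $x_j$, take an offset user with offset 0, weight 0, and the coordinate vector of $x_j$ as attribute. At rest her opinion is $o(x_j)$. These will be users $1,\dots,J$.

Next we produce the antisymmetric part of $\mathcal L$. For each pair $i<j$ of coordinates of $\xi$, introduce a coordinate $\eta_{ij}$ and three elements:

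- one of type $b'$, with weight 1 and attribute $(t_{ij}\mathbf 1_i,\mathbf 1_{ij})$;
- one of type $b''$, with weight 1 and attribute $(\mathbf 1_j,\mathbf 1_{ij})$;
- a 2-spring, with large weight $\Lambda_0$ and attribute $(0,\mathbf 1_{ij})$.

Put $\Lambda_1=\Lambda_0-g_{22}(b')-g_{22}(b'')$. At rest, the force on $\eta_{ij}$ vanishes when

$$\eta_{ij}=\big(g_{21}(b')\,t_{ij}\xi_i+g_{21}(b'')\,\xi_j\big)/\Lambda_1.$$

The resulting force on $\xi$ is linear. The $(i,j)$ entry of its matrix minus the $(j,i)$ entry equals

$$t_{ij}\big(g_{12}(b')g_{21}(b'')-g_{12}(b'')g_{21}(b')\big)/\Lambda_1.$$

By Lemma 4.2(2), we can choose $t_{ij}$ to make this $\mathcal L_{ij}-\mathcal L_{ji}$.

The remaining discrepancy is a symmetric matrix. At rest, an element of type $b^+$ with attribute $(\alpha,0)$ contributes a positive multiple of $\alpha\alpha^\top\xi$. A 1-spring contributes a negative multiple. Finitely many of these remove the discrepancy.

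Let $z$ collect the states introduced in this step, and let $H_\xi,H_\eta$ be their total forces. For large $\Lambda_0$, the matrix $\partial_\eta H_\eta$ is negative definite. With $\xi$ frozen and $\eta$ determined by $H_\eta=0$, the rest state of $z$ is linearly stable. Indeed, the spring states decay on their own, and the Jacobian for the other states is $-I+O(1/\Lambda_0)$. Neither condition involves the $t_{ij}$, so $\Lambda_0$ can be fixed before them.

**Step 4: turning force into motion.** Write $B=B(b^+)$. For each coordinate $\xi_i$, add an element of type $b^+$ with weight $1/B$ and a 1-spring with weight $g_{11}(b^+)/B$. Both have attribute $(\mathbf 1_i,0)$. From the states of the first, form

$$\bar\xi_i=\frac{e_1^\top\Sigma(b^+)(z^++z^-)}{2B}.$$

Then $\dot{\bar\xi}_i=\xi_i-\bar\xi_i$. The remaining new states are $z^\pm-Dm(b^+)e_1\bar\xi_i$ and those of the spring. They decay on their own at rate 1, and we set them to zero for now. The two new elements then exert the force $\bar\xi_i-\xi_i$.

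Multiply all weights from Step 3 by $\delta>0$. The constraints become

$$\bar\xi-\xi+\delta H_\xi=0,\qquad\delta H_\eta=0.$$

After cancelling $\delta$ in the second, they determine $(\xi,\eta)$ smoothly in terms of $(\bar\xi,z,\delta)$, with $\xi=\bar\xi$ at $\delta=0$. This is a branch for small $\delta$: the diagonal blocks of the Jacobian are $-I+O(\delta)$ and $\delta\,\partial_\eta H_\eta$, and the other blocks are $O(\delta)$.

On this branch $\dot{\bar\xi}=\delta H_\xi$, while $z$ relaxes to rest. So (P2) applies, with reduced equation (4.4). Choose $\delta$ so small that $2\mu$ is below both 1 and the decay rate of the anchor. This inequality is preserved by the small perturbations that follow. By (P3), we may restore the states that were set to zero.

**Step 5: removing the restriction on $\Gamma$.** For each coordinate $w_i^\top\Gamma\mathbf 1_j$ that was held at zero, add an $i$-spring with attribute $\mathbf 1_j$ and weight $\Lambda$. Its force acts on that coordinate only. On their own, these springs have the equilibrium 0, with all eigenvalues equal to $-1$. Lemma 4.1 gives an attracting copy with $\Gamma$ unrestricted.

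**Step 6: replacing elements by offset users.** Since $w_i$ is a vertex, it is the unique maximizer of some linear function $\nu_i\cdot w$ over the catalog. As $L\to\infty$, the matrices of type $L\nu_i$ converge to those of the $i$-spring. By (P1), we may replace every spring by such an element.

Now replace each element of type $b$, attribute $v$ and weight $\lambda$ by two offset users. They have offset $b$, attributes $\pm v/L'$ and weight $\lambda L'^2/2$ each. Write their preferences as $\psi^\pm=m(b)\pm z^\pm/L'$. Their total force is

$$\frac{\lambda L'}2\Big[h\Big(b+\frac{\Gamma v}{L'},\,m(b)+\frac{z^+}{L'}\Big)-h\Big(b-\frac{\Gamma v}{L'},\,m(b)-\frac{z^-}{L'}\Big)\Big]v^\top,$$

and their state equations are

$$\dot z^\pm=\pm L'\big(m(b\pm\Gamma v/L')-m(b)\big)-z^\pm.$$

As $L'\to\infty$, these converge with all derivatives, on compact sets, to the force and equations of the element. By (P1), we obtain an attracting copy for a system of offset users only.

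**Step 7: supplying the offsets.** For each offset $b$, choose $\hat b$ with $\Theta^0_*(1,\hat b)=b$, using Lemma 4.2(3). Replace an offset user with attribute $v$ by an ordinary user with attribute $(1,\hat b,v)$. Add the anchor users, with attributes padded by zeros and weights multiplied by a large constant.

Write $\Theta=[\,\Theta^0\ \ \Gamma\,]$. The slow system (4.1) of this population has exactly the form in Lemma 4.1, with $x^0=\Theta^0$ and $x=\Gamma$. It therefore has an attracting copy.

By (P1), we may make all weights positive and rational, and then normalize their sum to 1. The population has an intercept. Its attributes span, because $\partial_\Theta H$ is nonsingular on the branch.

**Step 8: returning to (2.1).** Choose a large $N$ for which all $N\lambda_n$ are integers. Replace user $n$ by $N\lambda_n$ users with the same attribute, each arriving with probability $1/N$. Let $\psi_n$ be their average preference and $q_{nk}$ the sum of their frequencies. Since $h$ is affine in $\psi$, (2.1) gives the closed system

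$$\dot\Theta=S(q)^{-1}H(\Theta,\psi),\qquad\dot q_{nk}=\lambda_n\pi_k(\Theta v_n)-q_{nk},\qquad\dot\psi_n=\frac\rho N\big(m(\Theta v_n)-\psi_n\big).$$

On the branch $H=0$, the Jacobian in the fast variables $(\Theta,q)$ is block triangular, with diagonal blocks $S^{-1}\partial_\Theta H$ and $-I$. The first block is stable, with Lyapunov function $\langle\Delta,S\Delta\rangle$. So (P2) applies with $\delta=\rho/N$, and the reduced system is (4.1).

Differences between users with the same attribute decay on their own, at rate $\rho/N$ for preferences and rate 1 for frequencies. Both rates exceed twice the new value of $\mu$, because $2\mu<1$ before time was rescaled. By (P3), (2.1) has the required attracting copy. Lemma 2.1(2) gives the statement about the stochastic system. ∎

**Preferences can cycle, and the ODE can be chaotic.** Take a circle with a nonvanishing field. Then, with positive probability, the limit set of the stochastic system is a periodic orbit along which the opinions vary. Take instead an Anosov flow. By structural stability, (2.1) has an attractor with positive topological entropy. Both occur with $w_1=(1,0)$, $w_2=(0,1)$, any $a<2$ and any $\rho$, even if all users begin with the same preference.

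Combining Theorems 3.2, 3.4 and 4.3 with Lemma 3.3 gives the following.

**Corollary 4.4.** Fix $K\ge d\ge2$ and $\rho>0$. For almost every catalog, these statements are equivalent.

1. The catalog is surrounding.
2. For all sufficiently small $a$, every population with an intercept reaches consensus almost surely.
3. For all sufficiently small $a$, the preferences in every population with an intercept converge almost surely.

## 4.4 Summary

The users never communicate, and each follows the same simple rule. Sharing one least squares model is enough to couple them into any smooth dynamical system, up to a small perturbation and a change of time scale.

# Chapter 5. Concluding Remarks

A small softmax parameter does not by itself make a linear bandit explore. Predictions extrapolated from other users can be negative enough to cancel any fixed value of $a$, and the faces of the cone describe which sets of items can remain.

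The proof of Theorem 3.2 also gives a remedy. If a fixed fraction $\eta$ of the recommendations is made uniformly at random, then $\Sigma\succeq\eta WW^\top/K$ replaces (3.2). For small $a$, consensus follows for every catalog and every population with an intercept.

The negative results are worst-case statements about designed populations. In Theorem 4.3, the users who carry the prescribed flow are a small part of the population, and the flow is slow on the time scale $\log t$. We have not shown that a sample path fills out a chaotic attractor.

Three questions remain open. Where does the guarantee for surrounding catalogs fail as $a$ grows? What happens for randomly drawn attributes? Can a large share of a population move between faces forever?

# Appendix: List of Symbols

| Symbol | Meaning |
|---|---|
| $w_k$, $r$ | Item attributes and their largest norm |
| $v_n$, $\lambda_n$, $\psi_n$ | Attribute, arrival probability and preference of user $n$ |
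| $\Theta$, $y_n$ | Algorithm state and its estimate $\Theta v_n$ of $\psi_n$ |
| $a$, $\rho$ | Softmax parameter and limit of $(t+1)\beta_t$ |
| $\pi$, $m$, $\Sigma$ | Softmax distribution and its first two moments |
| $F$, $y_F$ | A face and a stable fixed point of $m_F$ |
| $\iota$, $\mu$ | An attracting copy and its backward tangential growth rate |
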